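# Maximum Bias and Breakdown of Integrative Quantile Regression with Homogeneity and Sparsity

Claude

*Autonomous unpublished manuscript*

**Keywords:** Breakdown point; Homogeneity; Integrative analysis; Maximum bias; Quantile regression

## Abstract

Integrative quantile regression lets datasets share coefficients covariate by covariate, and it relies on the quantile loss for protection against outliers. We ask whether that protection survives the sharing. We study the oracle estimator when datasets of equal size have a common law of covariates and errors, and each response is contaminated with probability $\alpha$. For integrable covariates and continuous errors with full support, we determine exactly the maximum asymptotic bias over all subgroup structures. For Gaussian covariates independent of the errors, separate analyses have bounded bias for every $\alpha<1/2$. In contrast, the integrated bias is bounded uniformly in the number $K$ of datasets only below an explicit threshold. With up to $s$ active covariates per dataset, this threshold is at most $1/(1+\sqrt s)$, and it is zero unless the correlation matrix satisfies a diagonal dominance condition. Between the threshold and $1/2$, the maximum bias grows polynomially in $K$, and we find the exact exponent for all but countably many $\alpha$.

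## 1. Introduction

Datasets from related sources often agree on some regression coefficients and disagree on others. Two regions may share the effect of income, while the first shares the effect of education with a third region. Tang and Song (2016) and Yang et al. (2019) exploit such patterns by grouping the datasets separately for each covariate. Zeng et al. (2025) combine this idea with quantile regression to guard against heavy tails and outliers. Their model is

$$y_{ik}=x_{ik}^\top\beta_{0k}+\varepsilon_{ik},\qquad \Pr(\varepsilon_{ik}<0\mid x_{ik})=\tau,\qquad k=1,\dots,K. \tag{1.1}$$

Their method, RIAQ, uses a fusion penalty and a sparsity penalty. Its theoretical target is the oracle estimator, which is the quantile regression fit under the true subgroups and zeros. Resistance to outliers is examined numerically.

Existing theory does not tell us how much of this resistance survives integration. For a given design, He et al. (1990) and Mizera and Müller (1999) characterize the breakdown of $L_1$ and M-estimators under response outliers. Martin et al. (1989) study maximum bias in a single regression. Duan and Wang (2023) and Kim (2026) protect multi-task estimators against outlying tasks, with similarity measured between whole coefficient vectors. Li and Li (2026) obtain minimax rates for covariate-specific sharing under uncontaminated Gaussian errors. To our knowledge, maximum bias under covariate-specific sharing has not been studied.

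If whole coefficient vectors are shared, pooling contaminated datasets simply gives a larger dataset with the same contamination rate. Covariate-specific sharing behaves differently. Suppose that outliers shift a large subgroup of one covariate. Each member must accept the shifted coefficient, and its distorted fit weakens its resistance in the other covariates. A subgroup of a second covariate made of such members can then be shifted further, and the process can repeat.

In this paper, we quantify this amplification for datasets with a common law of covariates and errors. First, under mild conditions, we find the exact maximum bias of the oracle estimator over all structures, and we show that without sparsity it is approached by random structures. Second, for Gaussian covariates, we find the contamination rate at which the bias ceases to be bounded in $K$. Third, above that rate, we bound the polynomial growth of the bias from both sides, with matching exponents outside a countable set of rates. Finally, in the Gaussian setting, we carry the amplification over to RIAQ with strong signals and, in a local form, to every procedure with the oracle property.

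Several tools are adapted from other subjects. Our trapping boxes are analogues of the invariant rectangles of Chueh et al. (1977). Without sparsity, our diagonal dominance condition is the walk-summability of Malioutov et al. (2006), who also use trees to study it. Testing an equation against powers of its solution is standard in elliptic theory (Cialdea and Maz'ya, 2005), and our matching construction is in the spirit of the staircase laminates of Astala et al. (2008).

Section 2 sets up the problem, and Section 3 states the results. Section 4 works out two examples, and Section 5 concludes. The proofs are in Appendices A–D.

**Notations.** The $j$th unit vector is $\mathbf e_j$. A vector is $s$-sparse if it has at most $s$ nonzero entries. We write $\|u\|_\Sigma=(u^\top\Sigma u)^{1/2}$, and $\|\cdot\|_\infty$ is the largest absolute entry of a vector or an array. Let $\psi(t)=\tau-\mathbf 1\{t<0\}$ and $\rho_\tau(t)=t\psi(t)$. The level $\tau\in(0,1)$, the number $p$ of covariates and the sparsity $s\in\{1,\dots,p\}$ are fixed. Positive constants $c$ and $C$ may change between occurrences.

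## 2. Methodologies

### 2.1. Integrative analysis under contamination

A *structure* $\mathcal G$ gives, for each covariate $j$, a family $\mathcal G^j$ of disjoint nonempty subsets of $\{1,\dots,K\}$, called subgroups. Let $V$ be the space of arrays $\beta=(\beta_{kj})$ such that, for every $j$, the coefficient $\beta_{kj}$ is constant on each $G\in\mathcal G^j$ and zero outside these subgroups. We consider only structures in which each dataset belongs to at most $s$ subgroups. Every row $\beta_k$ of an array in $V$ is then $s$-sparse.

The true array $\beta_0$ lies in $V$. Each dataset has $m$ observations, and all pairs $(x_{ik},\varepsilon_{ik})$ are independent copies of $(x,\varepsilon)$. The oracle estimator is

$$\widetilde\beta\in\operatorname*{argmin}_{\beta\in V}\ \frac1{Km}\sum_{k=1}^K\sum_{i=1}^m\rho_\tau(y_{ik}-x_{ik}^\top\beta_k). \tag{2.1}$$

We use the contamination model of Huber (1964), restricted to responses. Independently with probability $\alpha\in(0,1)$, each error in dataset $k$ is replaced by a draw $o_k$ from an arbitrary law $Q_k(\cdot\mid x)$. The covariates are untouched. Put $\eta=\alpha/(1-\alpha)$ and

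$$L(u)=E\{\rho_\tau(\varepsilon-x^\top u)-\rho_\tau(\varepsilon)\},\qquad R_k(u)=E\{\rho_\tau(o_k-x^\top u)-\rho_\tau(o_k)\}.$$

The *bias* is the minimizer over $V$ of

$$J(v)=\sum_{k=1}^K\{L(v_k)+\eta R_k(v_k)\}. \tag{2.2}$$

Under condition C1 below, $J$ is finite and strictly convex. Whenever its minimizer exists, it is therefore the probability limit of $\widetilde\beta-\beta_0$ as $m\to\infty$, by the convexity lemma of Pollard (1991).

Let $B_K(\alpha)$ be the supremum of $\|v\|_\infty$ over all biases arising from structures on $K$ datasets and laws $Q_1,\dots,Q_K$. Define the *maximum bias* and the *uniform breakdown point* by

$$B(\alpha)=\sup_K B_K(\alpha),\qquad \alpha^*=\sup\{\alpha:B(\alpha)<\infty\},$$

where $\sup\emptyset=0$.

### 2.2. Trapping boxes

Let $F(\cdot\mid x)$ be the conditional distribution function of $\varepsilon$. The clean observations act through the score

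$$\Psi(u)=\nabla L(u)=E[x\{F(x^\top u\mid x)-\tau\}].$$

Put $H(u)=E\rho_\tau(x^\top u)$ and $z_j^\pm=H(\pm\mathbf e_j)$. Then $\eta z_j^+$ and $\eta z_j^-$ are the largest upward and downward pulls that outliers can exert on coefficient $j$.

**Definition 1.** A box $T=\prod_{j=1}^p[-t_j^-,t_j^+]$ with $0<t_j^\pm<\infty$ is *trapping* if, for every $j$ and every $s$-sparse $u\in T$,

$$\Psi_j(u)\ge\eta z_j^+\ \text{ when }u_j=t_j^+,\qquad \Psi_j(u)\le-\eta z_j^-\ \text{ when }u_j=-t_j^-.$$

This condition involves only the law of one clean observation. Neither $K$ nor the structure appears in it.

## 3. Theoretical results

We use the following conditions.

**C1.** $E\|x\|_\infty<\infty$, and $\Pr(x^\top u=0)<1$ for all $u\ne0$. The function $F(\cdot\mid x)$ is continuous and strictly increasing on $\mathbb R$, with $F(0\mid x)=\tau$.

**C2.** $x\sim N(0,\Sigma)$ for a positive definite correlation matrix $\Sigma$, and $\varepsilon$ is independent of $x$.

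Condition C1 allows an intercept, discrete covariates, heteroscedasticity and errors without moments. Condition C2 describes the kind of design simulated by Zeng et al. (2025).

### 3.1. Maximum bias

**Theorem 1.** *Suppose that C1 holds.*

1. *If $T$ is trapping, then the bias exists for every structure and contamination, and $v_k\in T$ for all $k$.*
2. *$B(\alpha)<\infty$ if and only if a trapping box exists. In that case there is a smallest trapping box, and its $j$th side is the closure of the set of all attainable biases $v_{kj}$.*
3. *Let $s=p$ and $M<B(\alpha)$, and fix a sufficiently large integer $d$. Independently for each covariate, partition the datasets uniformly at random into subgroups of size $d$. With probability tending to one as $K\to\infty$ through multiples of $d$, some contamination of a bounded number of datasets gives $\|v_1\|_\infty>M$.*

Theorem 1 reduces a supremum over all structures and contaminations to a problem in $2p$ numbers. Part 3 shows that the worst case does not require specially arranged subgroups.

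### 3.2. Breakdown point and growth of the bias

Under C1 and C2, conditioning on $x^\top u$ gives

$$\sqrt{2\pi}\,\Psi(u)=g(\|u\|_\Sigma)\frac{\Sigma u}{\|u\|_\Sigma},\qquad \sqrt{2\pi}\,H(u)=\|u\|_\Sigma. \tag{3.1}$$

Here $g(t)=\sqrt{2\pi}\,E\{\xi F(t\xi)\}$ with $\xi\sim N(0,1)$. This function increases strictly from $0$ to $1$.

Subadditivity of $\rho_\tau$ gives $R_k\ge-H$, and (3.1) gives $L(u)/H(u)\to1$ as $u\to\infty$. Hence $J$ is coercive on $\mathbb R^{Kp}$ when $\alpha<1/2$, and the bias exists. For a dataset analyzed alone, optimality along the ray through $v_k$ gives $g(\|v_k\|_\Sigma)\le\eta$. Separate analyses therefore have bias bounded uniformly in $K$ for every $\alpha<1/2$.

For the integrated analysis, define

$$\kappa_\infty=\sup_{t\in(0,\infty)^p}\ \min_j\ \min\left\{\frac{(\Sigma u)_j}{\|u\|_\Sigma}:\ u\text{ is }s\text{-sparse},\ u_j=t_j,\ |u_i|\le t_i\text{ for all }i\right\}. \tag{3.2}$$

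**Theorem 2.** *Under C1 and C2, $B(\alpha)<\infty$ if and only if $\eta<\kappa_\infty$. Thus*

$$\alpha^*=\frac{\max(\kappa_\infty,0)}{1+\max(\kappa_\infty,0)}.$$

*Moreover, $\alpha^*\le1/(1+\sqrt s)$, with equality for $\Sigma=I$. Finally, $\alpha^*>0$ if and only if some $t\in(0,\infty)^p$ satisfies*

$$t_j>\sum_{i\in S}|\Sigma_{ji}|t_i\quad\text{for all }j\text{ and all }S\not\ni j\text{ with }|S|\le s-1. \tag{3.3}$$

The threshold depends on neither $\tau$ nor the error law. For $s=p$, condition (3.3) says that the matrix of absolute off-diagonal correlations has spectral radius below one.

Next we ask how fast the bias grows above the threshold. For $r\ge1$ and $\omega\in(0,\infty)^p$, let $\varphi(u)$ have entries $\omega_j|u_j|^r\operatorname{sgn}(u_j)$. Define

$$\kappa_r=\sup_\omega\ \min_{u\ne0,\ u\ s\text{-sparse}}\ \frac{\varphi(u)^\top\Sigma u}{\|\varphi(u)\|_\Sigma\|u\|_\Sigma},\qquad r(\alpha)=\sup\{r\ge1:\kappa_r>\eta\}.$$

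**Theorem 3.** *Suppose that C1 and C2 hold and that $\alpha^*<\alpha<1/2$.*

1. *If $r\ge1$ and $\kappa_r>\eta$, then every bias satisfies $\sum_k\|v_k\|_\infty^r\le CK$. In particular, $B_K(\alpha)\le CK^{1/r}$.*
2. *If $r>1$ and $\kappa_r<\eta$, then $B_K(\alpha)\ge cK^{1/r}$ for all large $K$. This hypothesis holds for all sufficiently large $r$.*
3. *We have $1<r(\alpha)<\infty$. For all but countably many $\alpha\in(\alpha^*,1/2)$,*
$$B_K(\alpha)=K^{1/r(\alpha)+o(1)}.$$

*The constants do not depend on $K$, the structure or the laws $Q_k$.*

By part 1, each fixed structure has finite maximum bias for $\alpha<1/2$, and the bias averaged over datasets is bounded in $K$. The amplification is therefore invisible both to the breakdown point of a fixed structure and to the average bias. It appears in the worst-affected datasets.

### 3.3. Penalized estimators and the oracle property

RIAQ minimizes over all of $\mathbb R^{Kp}$ the loss in (2.1) plus

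$$\sum_j\sum_{k<k'}p_\lambda(|\beta_{kj}-\beta_{k'j}|)+\sum_{j,k}p_\gamma(|\beta_{kj}|),$$

where the penalties are SCAD or MCP. Suppose that $\beta_0$ takes distinct nonzero values on distinct subgroups of each covariate. Let $b$ be the smallest nonzero number among the $|\beta_{0,kj}|$ and the $|\beta_{0,kj}-\beta_{0,k'j}|$.

**Theorem 4.** *Suppose that C1 and C2 hold, and let $m\to\infty$.*

1. *Fix a structure and a contamination with $\alpha<1/2$ and bias $v$. Fix $\lambda$ and $\gamma$ sufficiently large, and then $b$ sufficiently large. With probability tending to one, every global RIAQ minimizer is an oracle estimator. In particular, it converges in probability to $\beta_0+v$.*
2. *Suppose that no $t$ satisfies (3.3), and that $\varepsilon$ has a density $f$ that is continuous and positive at zero. For every $M$, there are a structure, laws $Q_k$ and an array $v$ with $\|v\|_\infty>M$ such that the following holds. Let $\widehat\beta$ be any estimator with $\sqrt m(\widehat\beta-\widetilde\beta)\to0$ in probability under the clean model. Under contamination at rate $m^{-1/2}$, $\sqrt m(\widehat\beta-\beta_0)$ converges to a normal law with mean $v$.*

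Part 2 uses the shrinking neighborhoods of robust asymptotics (Rieder, 1994). Under the same contamination, each separate estimator has a limiting mean of $\Sigma$-norm at most $1/\{\sqrt{2\pi}f(0)\}$. Without diagonal dominance, no choice of penalty or tuning rule can keep both the oracle property and a local bias bound that is uniform over structures.

## 4. Examples

The numbers below come from closed formulas. In both examples, the family of trapping boxes is invariant under permutations of the coordinates and under $u\mapsto-u$. The smallest trapping box, when it exists, is therefore a centered cube.

**Example 1.** Let $\Sigma=I$, $\tau=1/2$ and $\varepsilon\sim N(0,1)$. Then $g(t)=t/\sqrt{1+t^2}$, and $[-t,t]^p$ is trapping exactly when $t/\sqrt{1+st^2}\ge\eta$. Hence

$$B(\alpha)=\frac{\eta}{\sqrt{1-s\eta^2}}\quad\text{if }s\eta^2<1,$$

and $B(\alpha)=\infty$ otherwise. Separate analyses have maximum bias $\eta/\sqrt{1-\eta^2}$ for every $s$. At $\alpha=0.2$ this equals $0.258$, whereas $B(0.2)=\infty$ once $s\ge16$.

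**Example 2.** Let all correlations equal $\varrho\in[0,1)$. Considering the smallest $t_j$ shows that (3.3) can hold exactly when $(s-1)\varrho<1$.

In that case, a cube is optimal in (3.2). The positive superlevel sets of the ratio are convex, so it suffices to check vectors with $u_j=1$ and $s-1$ further entries equal to $\pm1$. If the entries sum to $w$, the ratio is $(1-\varrho+\varrho w)/\{s(1-\varrho)+\varrho w^2\}^{1/2}$. This is nondecreasing for $w\le s$, so the minimum is at $w=2-s$ and

$$\kappa_\infty=\frac{1-(s-1)\varrho}{\{s(1-\varrho)+\varrho(s-2)^2\}^{1/2}}.$$

**Table 1.** Uniform breakdown point $\alpha^*$ for equicorrelated covariates.

| $s$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $\varrho=0$ | 0.500 | 0.414 | 0.366 | 0.333 | 0.309 |
| $\varrho=0.3$ | 0.500 | 0.372 | 0.205 | 0.048 | 0 |

Zeng et al. (2025) simulate $\varrho=0.3$ with at most three active covariates. With five, the uniform breakdown point is zero.

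For $\varrho=0.3$ and $s=16$, take any $\omega$ and let $\omega_j$ be its largest entry. Let $u_j=1$, and set 15 other entries of $u$ to $-0.3$. With $r=4$,

$$\varphi(u)^\top\Sigma u\le\omega_j(-0.35+15\cdot0.3^4\cdot1.26)<0.$$

Thus $\kappa_4\le0$, and $B_K(\alpha)$ grows at least like $K^{1/4}$ for every $\alpha\in(0,1/2)$.

## 5. Conclusion

The quantile loss bounds the pull of each response outlier, but covariate-specific sharing can compound these pulls across datasets. We have characterized the resulting maximum bias and, for Gaussian covariates, its breakdown point and growth. A simple safeguard in the Gaussian setting is to project each integrated estimate onto a ball of fixed radius around the separate estimate. This keeps the oracle limit law and restores a uniform bias bound for every $\alpha<1/2$, although by Theorem 4 it cannot remove the local amplification. We have not determined the growth at $\alpha=\alpha^*$, or the exact exponent at possible discontinuities of $r(\alpha)$.

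## Appendix A. Proof of Theorem 1

Define

$$Z=\{E[xw(x)]:\ w\text{ measurable},\ \tau-1\le w\le\tau\}.$$

This set is convex, and it is compact by weak-* compactness. Its support function is $H$. By C1, $H(u)>0$ for $u\neq0$, so zero is an interior point of $Z$. The projection of $Z$ on the $j$th axis is $[-z_j^-,z_j^+]$.

Given $v\in V$ and $h_1,\dots,h_K\in Z$, define the *imbalance* of a subgroup $G\in\mathcal G^j$ as

$$D_G=\sum_{k\in G}\{\Psi_j(v_k)-\eta h_{kj}\}.$$

Call $G$ *balanced* if $D_G=0$. The *value* of $G$ is the common value of $v_{kj}$ for $k\in G$.

**Lemma 1.** *For every $Q_k$ and $u$, we have $-\partial R_k(u)\subset Z$. Conversely, for every $u$ and $h\in Z$, some $Q_k$ satisfies $-h\in\partial R_k(u)$. Consequently, $v\in V$ is the bias under some contamination if and only if some $h_1,\dots,h_K\in Z$ balance all subgroups.*

**Proof of Lemma 1.** Subadditivity gives $R_k(u-u')-R_k(u)\le H(u')$. If $-h\in\partial R_k(u)$, then $h^\top u'\le H(u')$ for all $u'$, and so $h\in Z$.

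Conversely, write $h=E[xw(x)]$. Let $o_k=x^\top u-1$ with conditional probability $\tau-w(x)$, and let $o_k=x^\top u+1$ otherwise. Then $E\{\psi(o_k-x^\top u)\mid x\}=w(x)$, which gives $-h\in\partial R_k(u)$.

Finally, $v$ minimizes $J$ over $V$ exactly when some subgradient of $J$ at $v$ is orthogonal to $V$. Orthogonality means that its sum over each subgroup vanishes. □

We now define values that can be reached by repeated amplification. Let $A_j^0=\{0\}$. A number $t$ belongs to $A_j^{\ell+1}$ if there is a vector $u$, called a *witness*, such that:

- (a) $u_j=t$;
- (b) $u_i\in A_i^\ell$ for all $i\ne j$, and at most $s-1$ of these entries are nonzero;
- (c) $-\eta z_j^-<\Psi_j(u)<\eta z_j^+$.

The witness $u=0$ shows that $A_j^0\subset A_j^1$. By induction, the sets increase with $\ell$. Put $A_j=\bigcup_\ell A_j^\ell$.

The next two lemmas use only three properties of $\Psi$: it is continuous, $\Psi(0)=0$, and $\Psi_j$ is nondecreasing in $u_j$.

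**Lemma 2.** *Each $A_j^\ell$ is an interval containing zero. If $u$ satisfies (b), $u_j>0$ and $\Psi_j(u)<\eta z_j^+$, then $[0,u_j]\subset A_j^{\ell+1}$. The analogous statement holds for $u_j<0$. If all $A_j$ are bounded, then $\prod_j\overline{A_j}$ is trapping.*

**Proof of Lemma 2.** Assume that the sets $A_i^\ell$ are intervals containing zero. Take $u$ as in the statement and $t\in[0,u_j]$. The continuous function

$$\theta\mapsto\Psi_j\{t\mathbf e_j+\theta(u-u_j\mathbf e_j)\}$$

is nonnegative at $0$ and smaller than $\eta z_j^+$ at $1$. It therefore takes a value in $[0,\eta z_j^+)$ at some $\theta\in[0,1]$. The corresponding vector is a witness for $t$. Negative values are treated in the same way, and the first three assertions follow by induction.

By continuity, each $A_j^1$ contains a neighborhood of zero. Suppose that the box $\prod_j\overline{A_j}$ is bounded and violates Definition 1, say at an $s$-sparse $u$ on the upper $j$th face. Increase $u_j$ slightly, and shrink the other entries slightly toward zero. The inequality $\Psi_j(u)<\eta z_j^+$ persists, and (b) now holds for some $\ell$. Thus $A_j$ contains a point above its supremum, a contradiction. □

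**Lemma 3.** *For each nonzero $t\in A_j$ there is a constant $C$ with the following property. A subgroup of covariate $j$, possibly empty, with value $t$ and imbalance $D$ can be made nonempty and balanced by introducing at most $C(1+|D|)$ new datasets. Each new dataset lies in at most $s$ subgroups, all new subgroups are balanced, and no other existing subgroup changes.*

**Proof of Lemma 3.** We use induction on $\ell\ge1$, where $t\in A_j^\ell$. Fix a witness $u$. By (c), there is $\mu>0$ such that every number within $\mu$ of $\Psi_j(u)$ equals $\eta h_j$ for some $h\in Z$.

Take an integer $n\ge\max(1,|D|/\mu)$. Add $n$ datasets to the subgroup, each with $v_k=u$ and with $h_k\in Z$ satisfying

$$\eta h_{kj}=\Psi_j(u)+D/n.$$

This balances the subgroup.

For each added dataset and each $i\ne j$ with $u_i\ne0$, open a new subgroup of covariate $i$ containing only that dataset. Its value lies in $A_i^{\ell-1}$, and its imbalance is at most $\|\Psi(u)\|_\infty+\eta\max_{h\in Z}\|h\|_\infty$ in absolute value. Balance it by the induction hypothesis. When $\ell=1$, there are no such subgroups. Taking the smallest admissible $n$ at each step gives the stated count. □

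**Proof of Theorem 1.** (1) Let $v$ minimize $J$ over the compact set of arrays in $V$ whose rows lie in $T$. This set is a product of intervals, one for each subgroup.

By the optimality condition and Lemma 1, there are $h_k\in-\partial R_k(v_k)\subset Z$ with the following property. We have $D_G=0$ if the value of $G$ is interior, $D_G\le0$ if it is the upper endpoint, and $D_G\ge0$ if it is the lower endpoint.

At an upper endpoint, Definition 1 shows that each summand of $D_G$ is at least $\eta(z_j^+-h_{kj})\ge0$. Hence $D_G=0$ there, and likewise at a lower endpoint. So $v$ minimizes $J$ over all of $V$.

(2) Applying Lemma 3 to an empty subgroup and then using Lemma 1 shows that every nonzero $t\in A_j$ is an attainable bias. Zero is attained when every $Q_k$ is the clean law.

If $B(\alpha)<\infty$, the sets $A_j$ are therefore bounded, and $\prod_j\overline{A_j}$ is trapping by Lemma 2. Conversely, by (1), the $j$th side of any trapping box contains every attainable $v_{kj}$, and hence contains $\overline{A_j}$. This proves (2). It also shows that $B(\alpha)=\max_j\sup_{t\in A_j}|t|$, whether or not this is finite.

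(3) Choose a nonzero $t\in A_j$ with $|t|>M$, and run the construction of Lemma 3 from an empty subgroup. It uses finitely many witnesses, and the bounds on the imbalances do not depend on the choices of $n$. For all large $d$, we can thus give every subgroup exactly $d$ members.

The random structure has no zero coefficients, so one more layer is needed. Whenever a constructed dataset has $v_{ki}=0$, put it in a new subgroup of covariate $i$ with value zero, together with $d-1$ further new datasets. If its own contribution to the imbalance is $D$, give each of the further datasets

$$v_{k'}=0,\qquad \eta h_{k'}=\frac{D}{d-1}\mathbf e_i.$$

These vectors $h_{k'}$ lie in $Z$ for large $d$. The new subgroup is balanced, and the further datasets contribute nothing to any other covariate.

We have obtained a finite tree of datasets and subgroups whose size does not depend on $K$. Reveal the corresponding subgroups of the random structure one at a time, starting with the subgroup of covariate $j$ that contains dataset 1. At each step, the new members are sampled uniformly from the datasets not yet assigned for that covariate. The probability of ever meeting a previously seen dataset is $O(1/K)$.

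Outside that event, the tree is embedded in the structure. Leave every other dataset clean, with $v_k=h_k=0$. All subgroups are then balanced, and $v_{1j}=t$. □

## Appendix B. Proof of Theorem 2

By (3.1), $\Psi$ is odd and $z_j^\pm=1/\sqrt{2\pi}$. If a trapping box exists, the smallest one is therefore symmetric about zero. The factor $g(\|u\|_\Sigma)$ is bounded away from one on this box, so Definition 1 gives $\kappa_\infty>\eta$.

Conversely, let $\kappa_\infty>\eta$, and choose $t$ for which the minimum in (3.2) exceeds $\eta$. Since $g$ tends to one, a large multiple of $\prod_j[-t_j,t_j]$ is trapping. The first assertion and the formula for $\alpha^*$ now follow from Theorem 1.

Over the vectors $u$ allowed in (3.2), the minimum of $(\Sigma u)_j$ is

$$t_j-\max_{S\not\ni j,\ |S|\le s-1}\ \sum_{i\in S}|\Sigma_{ji}|t_i.$$

By compactness, $\kappa_\infty>0$ is thus equivalent to (3.3) holding for some $t$.

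It remains to show that $\kappa_\infty\le s^{-1/2}$. The case $s=1$ is immediate, so let $s\ge2$. Given $t$, rescale it so that its smallest entry is $t_j=1$. Fix a set $S\not\ni j$ of size $s-1$, and put $q=\sum_{i\in S}\Sigma_{ji}^2$. Every vector $\mathbf e_j+w$, where $w$ has entries $\pm1$ on $S$ and zero elsewhere, is allowed in (3.2).

If $|(\Sigma w)_j|\ge1$ for some such $w$, then the minimum in (3.2) is nonpositive. Otherwise, draw $w$ uniformly and replace it by $-w$ if $(\Sigma w)_j>0$. Put $u=\mathbf e_j+w$ and $Y=(\Sigma u)_j=1-|(\Sigma w)_j|$. Then

$$Y^2\le1-(\Sigma w)_j^2,\qquad \|u\|_\Sigma^2-Y^2=w^\top\Sigma w-(\Sigma w)_j^2.$$

The right-hand sides are even in $w$, so their expectations are $1-q$ and $s-1-q$. Therefore

$$E(\|u\|_\Sigma^2-sY^2)\ge s-1-q-(s-1)(1-q)=(s-2)q\ge0.$$

Some $u$ thus has $Y/\|u\|_\Sigma\le s^{-1/2}$. For $\Sigma=I$, the choice $t=(1,\dots,1)$ attains this bound. □

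## Appendix C. Proof of Theorem 3

In this appendix, we multiply $L$, $R_k$, $\Psi$, $H$ and $Z$ by $\sqrt{2\pi}$, which leaves the bias unchanged. Put $\Psi^\infty(u)=\Sigma u/\|u\|_\Sigma$. The hypothesis $\alpha^*<1/2$ forces $s\ge2$.

**Lemma 4.** *If $\eta>\max(\kappa_\infty,0)$ and $s\ge2$, then $A_j=\mathbb R$ for every $j$.*

**Proof of Lemma 4.** The sets $A_j$ are symmetric intervals. There is no trapping box, so Lemma 2 gives $A_i=\mathbb R$ for some $i$. For $j\ne i$ and $t>0$, take $u=t\mathbf e_j+t'\mathbf e_i$ with $\Sigma_{ji}t'\le0$. Then $\Psi_j(u)\le t/\|u\|_\Sigma<\eta$ when $|t'|$ is large. Lemma 2 gives $t\in A_j$. □

**Lemma 5.** *Let $\eta_1>\max(\kappa_r,0)$. There is a nonempty finite family of nonzero $s$-sparse vectors $u^a$ and vectors $h^a\in Z$ such that $f^a=\Psi^\infty(u^a)-\eta_1h^a$ satisfies*

$$\sum_{a:\ \operatorname{sgn}(u_j^a)=\sigma}|u_j^a|^rf_j^a=0\qquad\text{for every }j\text{ and }\sigma\in\{-1,1\}. \tag{C.1}$$

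**Proof of Lemma 5.** Let $W\subset\mathbb R^p$ consist of the vectors with entries

$$|u_j|^r\operatorname{sgn}(u_j)\{\Psi_j^\infty(u)-\eta_1h_j\},$$

where $u$ is $s$-sparse, $\|u\|_\Sigma=1$ and $h\in Z$. This set is compact.

Suppose that its convex hull misses $(-\infty,0]^p$. Strict separation then gives $\omega\ge0$ with $\min_{w\in W}\omega^\top w>0$. After a small perturbation, all entries of $\omega$ are positive. Minimizing over $h$ gives

$$\varphi(u)^\top\Psi^\infty(u)>\eta_1\|\varphi(u)\|_\Sigma$$

for every such $u$. This contradicts $\kappa_r<\eta_1$.

Hence some finite convex combination of elements of $W$ is nonpositive in every coordinate. Multiply each $u^a$ by the $r$th root of its weight, which does not change $\Psi^\infty(u^a)$. We obtain

$$\sum_a|u_j^a|^r\operatorname{sgn}(u_j^a)f_j^a\le0\qquad\text{for every }j.$$

Adding a pair $(u,h)=(t\mathbf e_j,0)$ with $t>0$ raises the $j$th sum by $t^r$ and leaves the others unchanged. We can therefore make every sum zero. Adjoining $(-u^a,-h^a)$ for every $a$ then gives (C.1). □

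**Proof of Theorem 3(1).** Choose $\omega$ for which the minimum defining $\kappa_r$ equals some $\kappa'>\eta$. If $v$ is a bias, the array with rows $\varphi(v_k)$ belongs to $V$. Lemma 1 and (3.1) give

$$0=\sum_k\varphi(v_k)^\top\{\Psi(v_k)-\eta h_k\}\ge\sum_k\|\varphi(v_k)\|_\Sigma\{\kappa'g(\|v_k\|_\Sigma)-\eta\}.$$

Since $g$ tends to one, each summand on the right is at least $c\|v_k\|_\infty^r-C$. □

**Proof of Theorem 3(2).** Fix $\eta_1$ and $\eta_2$ with

$$\max(\kappa_r,\kappa_\infty,0)<\eta_1<\eta_2<\eta,$$

and take the family from Lemma 5. Choose $\delta>0$ with $[-\delta,\delta]^p\subset(\eta_2-\eta_1)Z$. We first construct an array $\bar v$ that is balanced at level $\eta_2$ except in a bounded number of subgroups. We then use the remaining contamination to hold the bias close to $\bar v$. All constants below are independent of the integer $N$.

*Step 1: the structure.* Introduce datasets $k=(a,i)$ for $1\le i\le N$. Let $\theta\in(0,1)$ and $R>0$. If $u_j^a\ne0$, place $(a,i)$ in the subgroup of covariate $j$ labeled $(\sigma,\ell)$, where $\sigma=\operatorname{sgn}(u_j^a)$ and the integer $\ell$ satisfies

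$$\theta^{\ell+1}<\frac{i}{N|u_j^a|^r}\le\theta^\ell.$$

Give this subgroup the value $\sigma R\theta^{-\ell/r}$. This defines $\bar v\in V$.

Each nonzero entry of $\bar v_{(a,i)}$ is the corresponding entry of $R(N/i)^{1/r}u^a$ multiplied by a factor in $(\theta^{1/r},1]$. We can therefore fix $\theta$ close to one and $R$ large so that

$$\|\Psi(\bar v_{(a,i)})-\Psi^\infty(u^a)\|_\infty\le\delta/2\qquad\text{for all }a,\ i,\ N. \tag{C.2}$$

*Step 2: three kinds of subgroups.* Call a subgroup *low* if $\theta^\ell\max_a|u_j^a|^r>1$. A nonempty subgroup also has $\theta^{\ell+1}|u_j^a|^r<1$ for some $a$ with $u_j^a\ne0$. The labels and values of the low subgroups thus lie in finite sets that do not depend on $N$.

Consider any other subgroup $G$. For each $a$ with $\operatorname{sgn}(u_j^a)=\sigma$, the number of its members of type $a$ is within one of $N\theta^\ell(1-\theta)|u_j^a|^r$. By (C.1),

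$$\Big|\sum_{(a,i)\in G}f_j^a\Big|\le C_f,\qquad C_f=\sum_a\|f^a\|_\infty. \tag{C.3}$$

Call $G$ *middle* if $|G|\ge2C_f/\delta$, and *high* otherwise. For a nonempty high subgroup, $N\theta^\ell$ lies between two positive constants. The number and the sizes of the high subgroups are therefore bounded.

*Step 3: balancing.* For $k=(a,i)$, define $h_k$ by $\eta_2h_k=\eta_1h^a+\zeta_k$. If $k$ belongs to a middle subgroup $G$ of covariate $j$, set

$$\zeta_{kj}=\Psi_j(\bar v_k)-\Psi_j^\infty(u^a)+\frac1{|G|}\sum_{(a',i')\in G}f_j^{a'}.$$

Otherwise set $\zeta_{kj}=0$. By (C.2) and (C.3), $\|\zeta_k\|_\infty\le\delta$, so $h_k\in Z$ by convexity. Every middle subgroup is now balanced at level $\eta_2$.

Each low subgroup has imbalance $O(N)$ and one of finitely many values. Lemmas 3 and 4, applied at level $\eta_2$, balance all of them with $O(N)$ new datasets whose rows are bounded. The enlarged structure has at most $CN$ datasets, and

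$$\sum_G|D_G|\le C,\qquad \|\bar v\|_\infty\le CN^{1/r}. \tag{C.4}$$

*Step 4: the contamination.* Let $Q_k$ be a mixture of two laws. With weight $\eta_2/\eta$, use the law that Lemma 1 supplies for $(\bar v_k,h_k)$. With the remaining weight, use the point mass at $x^\top\bar v_k$. Let $v$ be the resulting bias. By convexity,

$$0\ge J(v)-J(\bar v)\ge\sum_k\{\Psi(\bar v_k)-\eta_2h_k\}^\top(v_k-\bar v_k)+(\eta-\eta_2)\sum_k\|v_k-\bar v_k\|_\Sigma.$$

Since $v-\bar v\in V$, the first sum on the right is at least $-\|v-\bar v\|_\infty\sum_G|D_G|$. Hence (C.4) gives

$$\sum_k\|v_k-\bar v_k\|_\infty\le C(\|v\|_\infty+N^{1/r}).$$

Keep only the datasets $(a,i)$ with one fixed $a$ and $i\le n_0$, where $n_0\le N$. Each has $\|\bar v_k\|_\infty\ge c(N/n_0)^{1/r}$. Therefore

$$(c\,n_0^{1-1/r}-C)N^{1/r}\le(C+n_0)\|v\|_\infty.$$

Since $r>1$, a large fixed $n_0$ makes the coefficient on the left positive. Thus $\|v\|_\infty\ge cN^{1/r}$. For large $K$, take $N$ to be the integer part of a small multiple of $K$, and pad the structure with datasets that belong to no subgroup. This gives $B_K(\alpha)\ge cK^{1/r}$.

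*Step 5: large $r$.* Given $r$ and $\omega$, put $t_i=\omega_i^{-1/r}$. By (3.2), some $j$ and some $u$ allowed there satisfy $\Psi_j^\infty(u)\le\kappa_\infty$. Form $u'$ by multiplying all entries except the $j$th by $1-\delta'$, where $\delta'>0$ is small. Uniformly in $\omega$,

$$\Psi^\infty(u')=\Psi^\infty(u)+O(\delta'),\qquad \varphi(u')=\mathbf e_j+O\{(1-\delta')^r\}.$$

Letting $r\to\infty$ and then $\delta'\to0$ gives $\limsup_{r\to\infty}\kappa_r\le\kappa_\infty<\eta$. □

**Proof of Theorem 3(3).** Step 5 shows that $r(\alpha)<\infty$. With $\omega=(1,\dots,1)$, the ratio defining $\kappa_r$ tends to one uniformly as $r\downarrow1$. Hence $r(\alpha)>1$.

Part 1 gives $\limsup_K\log B_K(\alpha)/\log K\le1/r(\alpha)$. The function $r(\cdot)$ is nonincreasing, so it has at most countably many discontinuities. Let $\alpha$ be a continuity point, and let $r>r(\alpha)$. Then $r>r(\alpha')$ for some $\alpha'<\alpha$, and so $\kappa_r\le\alpha'/(1-\alpha')<\eta$. Part 2 gives $\liminf_K\log B_K(\alpha)/\log K\ge1/r$. Now let $r\downarrow r(\alpha)$. □

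## Appendix D. Proof of Theorem 4

(1) Let $\widehat J(u)$ be the loss in (2.1) at $\beta_0+u$ minus the loss at $\beta_0$. This convex function converges in probability to the coercive function $(1-\alpha)J(u)/K$, uniformly on compact sets (Pollard, 1991). By convexity and the law of large numbers, there are constants $C_0$ and $C_1$ such that, with probability tending to one:

- $\widehat J(u)\ge\|u\|_\infty/C_0$ whenever $\|u\|_\infty\ge C_0$;
- $\widehat J$ is $C_1$-Lipschitz with respect to $\|\cdot\|_\infty$.

These constants do not depend on $\beta_0$, $\lambda$ or $\gamma$. Work on this event, and take $\min(\lambda,\gamma)>2\max(C_0,C_1)$.

The total penalty lies in an interval $[0,\bar P]$ that does not depend on $\beta_0$. Comparison with $u=0$ shows that any global minimizer $\beta_0+u$ has $\|u\|_\infty\le C_0\max(1,\bar P)$.

Both penalties are constant for large arguments. If $b$ is large, every penalty term whose argument is nonzero at $\beta_0$ is therefore constant on this cube. Let $P_0(u)\ge0$ be the sum of the other terms, which vanishes on $V$. A second comparison with zero gives $\widehat J(u)+P_0(u)\le0$, and so $\|u\|_\infty<C_0$.

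Form $u'\in V$ by averaging $u$ within each subgroup and setting the remaining entries to zero. For SCAD and MCP, $p_\lambda(t)\ge\lambda t/2$ on $[0,\lambda]$. Hence

$$P_0(u)\ge\tfrac12\min(\lambda,\gamma)\|u-u'\|_\infty,\qquad \widehat J(u')-\widehat J(u)\le C_1\|u-u'\|_\infty.$$

Optimality forces $u=u'$. Thus $u$ minimizes $\widehat J$ over the part of $V$ inside the cube. Since $\widehat J$ is positive outside the cube, $u$ minimizes it over $V$.

(2) Apply Lemmas 2 and 3 with $\eta=1$ and with $\Psi(u)$ replaced by $f(0)\Sigma u$. The resulting sets $A_j$ are symmetric. If they were all bounded, Lemma 2 would give a symmetric trapping box, and its side lengths would satisfy (3.3). So some $A_j$ is unbounded. Lemma 3 then gives a structure, an array $v\in V$ with $\|v\|_\infty>M$, and vectors $h_k=E[xw_k(x)]\in Z$ such that

$$\sum_{k\in G}\{f(0)\Sigma v_k-h_k\}_j=0\qquad\text{for all }j\text{ and }G\in\mathcal G^j. \tag{D.1}$$

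Since $\Sigma$ is positive definite, (D.1) determines $v\in V$ as a linear function $\Pi(h)$ of $h=(h_1,\dots,h_K)$.

Let $Q_k(\cdot\mid x)$ have density $1+w_k(x)\psi(\varepsilon)/\{\tau(1-\tau)\}$ with respect to $F$. This is a probability density because $\tau-1\le w_k\le\tau$ and $E\psi(\varepsilon)=0$. At contamination rate $m^{-1/2}$, the likelihood ratio of one observation is

$$1+m^{-1/2}\,\frac{w_k(x)\psi(\varepsilon)}{\tau(1-\tau)}.$$

The score is bounded and has mean zero, so the contaminated laws are contiguous to the clean ones. Its covariance with $x\psi(\varepsilon)$ is $h_k$.

Under the clean model, the usual linear representation of regression quantiles in fixed dimension (Pollard, 1991; Koenker, 2005, Chapter 4) reads

$$\sqrt m(\widetilde\beta-\beta_0)=\Pi(U)+o_p(1),\qquad U_k=m^{-1/2}\sum_{i=1}^mx_{ik}\psi(\varepsilon_{ik}).$$

By assumption, $\widehat\beta$ has the same representation. Le Cam's third lemma (van der Vaart, 1998, Chapter 6) shows that, under contamination, $U$ is asymptotically normal with mean $h$. By contiguity, the remainder is still $o_p(1)$. The limiting mean is therefore $\Pi(h)=v$.

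For a separate estimator, the same argument gives $f(0)\|v_k\|_\Sigma^2=v_k^\top h_k\le H(v_k)$. This is the bound quoted after the theorem. □
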